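\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vsf}{V_{\mathrm{sf}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Wasserstein Minimax Output-Feedback Control with Non-Gaussian Noise:
The Fast-Sampling Limit and a Sharp Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-horizon minimax linear-quadratic control with a Wasserstein penalty is solved under partial observation, in the limit where the sampling period $h$ tends to zero. The nominal process and sensor noises are independent, have finite second moments, and need not be Gaussian. We assume a nondegenerate Gaussian initial state, a centered nominal process noise, a solvable state-feedback Riccati equation, and an opponent that knows the entire past. The optimal value over all nonlinear output-feedback policies converges to the value of an explicit convex program. When this value is finite, it is approached by an observer with a nonlinear injection and a one-time switch to linear operation. Affine policies are strictly suboptimal in the limit if the sensor is useful and no linear functional of its noise is Gaussian. We then take the nominal sensor noise to be the empirical distribution of $N$ samples from a positive continuous density on $\R^p$. The value is consistent if $Nh^{p/2}\to\infty$. If $Nh^{p/2}\to0$, it converges instead to the value for a nominally noiseless sensor. The two limits differ when the sensor is useful and the Fisher information is finite.
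\end{abstract}

\section{Introduction}

A controller designed from noise samples should tolerate errors in the distribution that the samples describe. Kim and Yang~\cite{KY} obtain this tolerance by letting an opponent choose the noise distribution at each stage and charging it for the squared Wasserstein distance from the empirical distribution. Under state feedback, their problem is solved by the Riccati equation of $H_\infty$-control, and the data enter only through two moments. They leave partial observation and continuous time as open directions. Partial observation changes the problem substantially, because the shape of the sensor noise distribution determines how much can be learned about the state. This paper determines which features of that shape a minimax controller can exploit under fast sampling, and how many samples an empirical distribution needs in order to represent them.

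The problem belongs to \emph{distributionally robust control} (DRC) with the Wasserstein metric~\cite{Yang}. For partially observable systems, Hakobyan and Yang~\cite{HY} approximate the penalty by the Gelbrich bound, which retains two moments. Their sensor noise is a known Gaussian, and their opponent shares the controller's information. Affine policies are known to be optimal for several ambiguity sets with Gaussian or elliptical centers~\cite{T23,T25}; see also~\cite{Nylof} for correlated noise. Continuous-time limits of Wasserstein DRC are studied in~\cite{Gim} with the disturbance entering as a velocity. Control under simultaneous white and adversarial noise is the subject of mixed $H_2/H_\infty$ theory~\cite{BH,DZGB,KR}. To our knowledge, the optimal output-feedback value for a general non-Gaussian nominal distribution has not been identified.

Without an opponent, non-Gaussian noise under fast sampling is well understood. Passing the measurements through the score function before linear filtering~\cite{Mas} is asymptotically optimal for regular densities~\cite{Gog,BG}, so that only the Fisher information matters. Robust variants~\cite{MM} rely on Huber's contamination model. In static estimation, Wasserstein contamination is studied in~\cite{CD}, and the Dirichlet energy of an estimator is proposed in~\cite{GJS} as a measure of sensitivity that competes with its variance. Both quantities appear in our solution.

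Our first result is the exact limit of the finite-horizon minimax value over all measurable output-feedback policies (Theorem~\ref{thm:main}). It holds in the setting of Section~\ref{sec:setup} whenever the state-feedback Riccati equation is solvable, and it requires no density for the nominal distribution. An observer with a nonlinear injection approaches this value. The covariance of the injection acts as a noise intensity, while its Dirichlet energy enters a Riccati equation as an additional disturbance channel. For the matching lower bound, we construct an opponent under which the unknown part of the state stays close to a Gaussian vector that is exactly independent of all past measurements.

Our second result concerns empirical distributions (Theorem~\ref{thm:emp}). For a $p$-dimensional sensor noise with a positive continuous density, there is a threshold at $N\asymp h^{-p/2}$ samples. Above it, the empirical minimax value is consistent. Below it, the controller can recognize individual samples and subtract them, and the opponent cannot afford to prevent this. The value is then that of a nominally noiseless sensor, which is strictly smaller if the sensor is useful and the Fisher information is finite. Thus the minimax value itself suffers from a curse of dimensionality that is absent under state feedback.

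Finally, we identify the limiting value of the best affine policy (Theorem~\ref{thm:lin}). For a useful scalar sensor, affine policies are asymptotically optimal if and only if its nominal noise is Gaussian.

\section{Problem Formulation}\label{sec:setup}

We write $\mathbb{S}^n_+$ and $\mathbb{S}^n_{++}$ for the positive semi-definite and positive definite matrices, and $Y_+$ for the positive part of a symmetric matrix $Y$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The set $\mathcal{P}_2(\R^p)$ consists of the distributions with finite second moments, and $W_2$ is the Wasserstein metric of order two. A \emph{test function} is a $C^2$ function on $\R^p$ with bounded first and second derivatives. The symbol $\nabla$ denotes the Jacobian, which is a row vector for a scalar function. Point masses count as Gaussian distributions.

\subsection{Sampled Systems with Partial Observation}

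Fix a horizon $T$ and a sampling period $h$ such that $T/h$ is an integer. For $t\in\{0,h,\ldots,T-h\}$, consider
\begin{equation}\label{sys}
x_{t+h}=x_t+h(Ax_t+Bu_t)+\sqrt h\,\Xi w_t,\qquad y_t=\sqrt h\,Cx_t+v_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, $w_t\in\R^k$ and $y_t,v_t\in\R^p$. The initial state has distribution $\N(\bar x,\bar X)$ with $\bar X\in\mathbb{S}^n_{++}$. For Gaussian noise, \eqref{sys} is the Euler discretization of the Kalman--Bucy model. The same scaling is used in~\cite{Gog}.

The nominal distribution of $(w_t,v_t)$ is $\nu_w\otimes\nu$. Here $\nu_w\in\mathcal{P}_2(\R^k)$ is fixed, with mean zero and covariance $\Sigma$, and $\nu\in\mathcal{P}_2(\R^p)$ is arbitrary. Let $\Omega:=\Xi\Sigma\Xi^\top$.

\subsection{Minimax Control with Wasserstein Penalty}

A control policy $\pi\in\Pi$ selects $u_t$ as a measurable function of $y_0,\ldots,y_{t-h}$. An opponent's policy $\gamma$ selects the conditional distribution $\mu_t$ of $(w_t,v_t)$ given the opponent's information $\mathcal{H}_t$. This information comprises $x_0$, all earlier noises and inputs, and any private random variables generated so far. For $Q,Q_f\in\mathbb{S}^n_+$, $R\in\mathbb{S}^m_{++}$ and $\lambda>0$, let
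\[
J_h(\pi,\gamma;\nu):=\E^{\pi,\gamma}\Big[x_T^\top Q_fx_T+\sum_t\big(h\,x_t^\top Qx_t+h\,u_t^\top Ru_t-\lambda W_2(\mu_t,\nu_w\otimes\nu)^2\big)\Big].
\]
We study the optimal value
\begin{equation}\label{opt}
V_h(\nu):=\inf_{\pi\in\Pi}\sup_{\gamma}J_h(\pi,\gamma;\nu),
\end{equation}
where the supremum is over policies whose expected penalty against $\pi$ is finite.

The parameter $\lambda$ is held fixed as $h\to0$. Shifting $w_t$ by $\sqrt h\,d$ adds $\Xi d$ to the drift and costs $\lambda h\|d\|^2$, so the noise and the opponent both have effects of order one. As in~\cite{KY}, the penalized problem provides a guaranteed cost: if every $\mu_t$ lies within distance $\theta$ of the nominal distribution, then the expected quadratic cost of $\pi$ is at most $\lambda T\theta^2/h+\sup_\gamma J_h(\pi,\gamma;\nu)$.

\section{Minimax Output-Feedback Control under Fast Sampling}

Let $\Phi:=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$. The following condition is the continuous-time counterpart of the assumption on the penalty parameter in~\cite{KY}.

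\begin{assumption}\label{ass:pen}
The Riccati equation $-\dot P=A^\top P+PA+Q-P\Phi P$, $P_T=Q_f$, has a solution on $[0,T]$.
\end{assumption}

Define
\[
K_t:=-R^{-1}B^\top P_t,\quad F_t:=\Xi^\top P_t/\lambda,\quad \bar A_t:=A+\Xi F_t,\quad M_t:=K_t^\top RK_t,
\]
and let
\[
\Vsf:=\bar x^\top P_0\bar x+\tr(P_0\bar X)+\int_0^T\tr(P_t\Omega)\,\dd t
\]
be the cost associated with state feedback. Our task is to find the additional cost of partial observation. Time subscripts are omitted when they are clear.

\subsection{Observers with Nonlinear Injection}

An \emph{injection} is a finite sum $\psi_t(v)=\sum_i a_i(t)f_i(v)$, where $a_i:[0,T]\to\R^n$ is continuous and $f_i$ is a scalar test function. Let $\Psi$ be the space of injections. The \emph{moments} of $\psi$ under $\nu$ are
\[
L_t:=\E_\nu[\nabla\psi_t],\qquad D_t:=\E_\nu[\nabla\psi_t\nabla\psi_t^\top],\qquad H_t:=\Cov_\nu(\psi_t).
\]
They determine a second Riccati equation,
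\begin{equation}\label{ricZ}
-\dot Z=(\bar A-LC)^\top Z+Z(\bar A-LC)+M+\frac1\lambda Z(\Xi\Xi^\top+D)Z,\qquad Z_T=0,
\end{equation}
whose solution is positive semi-definite. Let
\begin{equation}\label{theta}
\Theta_\nu(\psi):=\tr(Z_0\bar X)+\int_0^T\tr\big(Z(\Omega+H)\big)\dd t,\qquad
\Theta(\nu):=\inf_{\psi\in\Psi}\Theta_\nu(\psi),
\end{equation}
with $\Theta_\nu(\psi):=\infty$ if \eqref{ricZ} has no solution on $[0,T]$.

To turn $\psi$ into a policy, center it so that $\E_\nu[\psi_t]=0$, and write $\psi_t=\ell_t+\varphi_t$ with $\ell_t(v):=L_t(v-\E_\nu[v])$. For a threshold $b\ge1$, the policy $\pi^{\psi,b}$ starts from $\hat x_0=\bar x$ and $s_0=0$, and is given by
\begin{equation}\label{policy}
\begin{split}
u_t&=K_t\hat x_t,\qquad \tilde y_t=y_t-\sqrt h\,C\hat x_t,\\
s_{t+h}&=s_t+\sqrt h\,\one_{\{\|s_t\|\le b\}}\varphi_t(\tilde y_t),\\
\hat x_{t+h}&=\hat x_t+h(\bar A_t\hat x_t+Bu_t)+\sqrt h\,\ell_t(\tilde y_t)+(s_{t+h}-s_t).
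\end{split}
\end{equation}
The nonlinear part is thus switched off permanently once its accumulated effect exceeds $b$. This protects against very large perturbations, for which the moments no longer describe the response of $\psi$. We allow the nominal distribution to depend on $h$ for later use.

\begin{proposition}[Upper bound]\label{prop:up}
Suppose that Assumption~\ref{ass:pen} holds. Let $\nu_h$ have bounded second moments, and let $\psi^h\in\Psi$ satisfy $\sup\|\nabla\psi^h\|=O(1)$ and $\sup\|\nabla^2\psi^h\|=o(h^{-1/2})$. Suppose that the moments of $\psi^h$ under $\nu_h$ converge uniformly to a triple $(L,D,H)$ for which \eqref{ricZ} has a solution $Z$ on $[0,T]$. Then,
\[
\limsup_{b\to\infty}\,\limsup_{h\to0}\,\sup_\gamma J_h(\pi^{\psi^h,b},\gamma;\nu_h)\le \Vsf+\tr(Z_0\bar X)+\int_0^T\tr\big(Z(\Omega+H)\big)\dd t .
\]
\end{proposition}

The minimization in \eqref{theta} becomes convex in the variables $Z$ and $\chi=Z\psi$, by the change of variables familiar from mixed $H_2/H_\infty$ synthesis~\cite{KR}. Define
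\begin{align*}
\mathcal{C}(Z,\chi)&:=\tr(Z_0\bar X)+\int_0^T\big(\tr(Z\Omega)+\E_\nu[\chi^\top Z^{-1}\chi]\big)\dd t,\\
\mathcal{R}(Z,\chi)&:=\dot Z+\bar A^\top Z+Z\bar A+M-\lambda C^\top C+\frac1\lambda Z\Xi\Xi^\top Z\\
&\qquad+\frac1\lambda\E_\nu\big[(\nabla\chi-\lambda C^\top)(\nabla\chi-\lambda C^\top)^\top\big].
\end{align*}
The differential equation in \eqref{ricZ} reads $\mathcal{R}(Z,Z\psi)=0$. Let $\mathcal{K}:=C^1([0,T];\mathbb{S}^n_{++})\times\Psi$.

\begin{lemma}\label{lem:convex}
Under Assumption~\ref{ass:pen},
$\Theta(\nu)=\inf\{\mathcal{C}(Z,\chi)\mid (Z,\chi)\in\mathcal{K},\ \mathcal{R}(Z,\chi)\preceq0\}$.
\end{lemma}

\subsection{Worst-Case Distributions}

A \emph{flux pair} for $\nu$ consists of $g\in L^2(\nu;\R^n)$ and $\beta\in L^2(\nu;\R^{p\times n})$ such that
\begin{equation}\label{flux}
\E_\nu[fg^\top]=\E_\nu[\nabla f\,\beta]\quad\text{for all scalar test functions }f.
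\end{equation}
A \emph{scalar} flux pair is defined in the same way with $n=1$. Identity \eqref{flux} says that, to first order, displacing the mass of $\nu$ by $\beta(v)a$ multiplies $\nu$ by $1+g(v)^\top a$. An estimation error by itself displaces the innovation rigidly. The opponent pays to replace this displacement with one that is harder to detect.

A \emph{plan} for $\nu$ consists of the following objects:
\begin{itemize}
\item a continuous function $U:[0,T]\to\R^{k\times n}$;
\item a finite linear combination $(g_t,\beta_t)$, with coefficients continuous in $t$, of compactly supported flux pairs with bounded first components;
\item a nondecreasing function $S:[0,T]\to\mathbb{S}^n_+$ with $S_0=0$.
\end{itemize}
We require that the solution of
\begin{equation}\label{cov}
X_t=\bar X+\int_0^t\big(\bar AX+X\bar A^\top+\Xi U+U^\top\Xi^\top+\Omega-\E_\nu[gg^\top]\big)\dd t'-S_t
\end{equation}
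be uniformly positive definite. The matrix $X_t$ will be the error covariance, and $S$ accounts for components of the error that the opponent stops hiding. With $\|U\|_X^2:=\tr(UX^{-1}U^\top)$, the \emph{payoff} of a plan is
\[
\mathcal{G}:=\int_0^T\big(\tr(MX)-\lambda\|U\|_X^2-\lambda\E_\nu\|\beta-CX\|_X^2\big)\dd t.
\]

\begin{proposition}[Duality]\label{prop:dual}
Under Assumption~\ref{ass:pen}, the supremum of $\mathcal{G}$ over all plans for $\nu$ is at least $\Theta(\nu)$.
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:low}
Suppose that Assumption~\ref{ass:pen} holds. Fix a plan for $\nu$ and a Borel set $\mathcal{Q}$ outside of which $g$ and $\beta$ vanish. Let $\nu_h,\tilde\nu_h\in\mathcal{P}_2(\R^p)$ satisfy $W_2(\nu_h,\tilde\nu_h)^2=o(h)$. Suppose that $\tilde\nu_h=\rho_h\nu$ on $\mathcal{Q}$, where $\rho_h\ge1/2$ and $\int_{\mathcal{Q}}|\rho_h-1|\,\dd\nu\to0$. Then,
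\[
\liminf_{h\to0}V_h(\nu_h)\ge\Vsf+\mathcal{G}.
\]
\end{proposition}

\subsection{Optimal Value and Policy}

\begin{theorem}[Fast-sampling limit]\label{thm:main}
Suppose that Assumption~\ref{ass:pen} holds. Then, for every $\nu\in\mathcal{P}_2(\R^p)$,
\[
\lim_{h\to0}V_h(\nu)=\Vsf+\Theta(\nu),
\]
where the value $+\infty$ is allowed. If $\Theta(\nu)<\infty$, then for every $\varepsilon>0$ there exist $\psi\in\Psi$ and $b$, independent of $h$, such that $\pi^{\psi,b}$ is $\varepsilon$-optimal for \eqref{opt} for all sufficiently small $h$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:up} with $\nu_h=\nu$ and $\psi^h=\psi$, and Propositions~\ref{prop:dual} and~\ref{prop:low} with $\nu_h=\tilde\nu_h=\nu$.
\end{proof}

The duality argument also describes optimal injections when they exist. Let $\bar\Psi$ be the closure of $\{(\psi,\nabla\psi)\mid\psi\in\Psi\}$ in $L^2(\dd t\otimes\nu)$. The functional $\Theta_\nu$ extends to $\bar\Psi$ with the same infimum, by continuous dependence in \eqref{ricZ}.

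\begin{cor}[Optimal injection]\label{cor:shape}
Suppose that Assumption~\ref{ass:pen} holds and $\Theta(\nu)<\infty$. There is a bounded function $X:[0,T]\to\mathbb{S}^n_+$ with the following property. If a centered $\psi\in\bar\Psi$ attains $\Theta(\nu)$ and $Z_t\succ0$ almost everywhere, then, for almost every $t$ and all scalar test functions $f$,
\begin{equation}\label{EL}
\E_\nu[\psi_tf]+\frac1\lambda X_tZ_t\,\E_\nu[\nabla\psi_t\nabla f^\top]=X_tC^\top\E_\nu[\nabla f]^\top.
\end{equation}
\end{cor}

If $\nu$ has a smooth positive density $q$, with $\varsigma:=-(\nabla\log q)^\top$, then \eqref{EL} is the weak form of
\[
\psi-\frac1\lambda XZ(\Delta\psi-\nabla\psi\,\varsigma)=XC^\top\varsigma.
\]
Dropping the term in $1/\lambda$ gives the score injection of~\cite{Mas,Gog}. The opponent forces the score to be smoothed by a resolvent of the Langevin generator of $\nu$. For example, let $n=p=1$ and $\alpha:=X_tZ_t/\lambda>0$. The solution of \eqref{EL} is linear for Gaussian noise. For the density $e^{-|v|}/2$, it is proportional to $\mathrm{sign}(v)(1-e^{-r|v|})$, where $r>0$ solves $\alpha r(r+1)=1$. For uniform noise on $[-1,1]$, it is proportional to $\sinh(v/\sqrt\alpha)$.

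We next compare different nominal distributions. Let $\nu^G$ be the Gaussian distribution with the mean and covariance of $\nu$, and let $\delta_0$ be the point mass at zero.

\begin{lemma}\label{lem:order}
Under Assumption~\ref{ass:pen}, $\Theta(\delta_0)\le\Theta(\nu)\le\Theta(\nu^G)$, and these values are all finite or all infinite. Moreover, $\Theta(\nu^G)$ is the infimum of $\Theta_\nu$ over linear injections.
\end{lemma}

Strict inequalities can be expected only if the measurements are worth using. Let $\Theta_0:=\Theta_\nu(0)$ be the cost of ignoring them, which does not depend on $\nu$.

\begin{assumption}[Useful sensor]\label{ass:use}
$\Theta(\nu^G)<\Theta_0$.
\end{assumption}

For example, this holds if $\Theta(\nu^G)<\infty$, $C\neq0$, and $(\bar A,K)$ is observable on $[0,T]$. Indeed, if $\Theta_0<\infty$, the derivative of $\Theta_\nu$ at zero in the direction $L_tv$ is $-2\int\tr(CYZL)\,\dd t$. Here $Y\succ0$ solves the Lyapunov equation with drift $\bar A+\Xi\Xi^\top Z/\lambda$, source $\Omega$ and $Y_0=\bar X$. Observability gives $Z_0\succ0$, so this derivative is negative for some $L$.

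\section{Distributional Robustness with Empirical Distributions}

We now follow~\cite{KY} in using an empirical nominal distribution. Let
\[
\nu_N:=\frac1N\sum_{i=1}^N\delta_{\hat v^{(i)}},
\]
where the samples are drawn independently from $\nu$, and $N=N(h)\ge1$. We say that $\nu$ has \emph{finite Fisher information} if some $\varsigma\in L^2(\nu;\R^p)$ satisfies $\E_\nu[\nabla f]=\E_\nu[f\varsigma^\top]$ for all scalar test functions $f$.

\begin{theorem}[Sample-size threshold]\label{thm:emp}
Suppose that Assumption~\ref{ass:pen} holds and that $\nu\in\mathcal{P}_2(\R^p)$ has a density. Then, the following properties hold as $h\to0$:
\begin{enumerate}[(a)]
\item If $Nh^{p/2}\to0$, then $V_h(\nu_N)\to\Vsf+\Theta(\delta_0)$ in probability.
\item If $Nh^{p/2}\to\infty$ and the density is bounded away from zero on compact sets, then $V_h(\nu_N)\to\Vsf+\Theta(\nu)$ in probability.
\item If $\nu$ has finite Fisher information and Assumption~\ref{ass:use} holds, then $\Theta(\delta_0)<\Theta(\nu)$.
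\end{enumerate}
\end{theorem}

The threshold compares the spacing $N^{-1/p}$ of the samples with the distance $\sqrt h$ over which the opponent can afford to move them. Below it, the limit retains no information about the sensor noise, not even its variance.

The effect can be extreme. If $\lambda C^\top C\succeq M_t$ for all $t$, then $\Theta(\delta_0)=0$. To see this, note that the only flux pair for $\delta_0$ is zero, so that every plan has $\mathcal{G}\le0$, and apply Proposition~\ref{prop:dual}. The empirical model then reports that partial observation costs nothing, however noisy the sensor is. This does not contradict an out-of-sample guarantee of the type given in~\cite{KY}, which includes the additional term $\lambda T\theta^2/h$. It shows that, below the threshold, the whole effect of the sensor noise must be covered by that term.

\section{Relations to Linear and $H_\infty$-Optimal Control}

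By Lemma~\ref{lem:order}, finiteness of the limiting value does not depend on $\nu$. It is equivalent to solvability of \eqref{ricZ} with $D=LL^\top$ for some gain $L$, which is the bounded-real condition for an $H_\infty$-observer. For linear injections, \eqref{ricZ} and \eqref{theta} define a mixed $H_2/H_\infty$ criterion of the kind studied in~\cite{BH,DZGB,KR}. The next theorem determines what this restriction loses. Let $V_h^{\mathrm{aff}}(\nu)$ be the value of \eqref{opt} when each $u_t$ is required to be affine in the past measurements.

\begin{theorem}[Affine policies]\label{thm:lin}
Suppose that Assumption~\ref{ass:pen} holds, and let $\nu\in\mathcal{P}_2(\R^p)$.
\begin{enumerate}[(a)]
\item $\lim_{h\to0}V_h^{\mathrm{aff}}(\nu)=\Vsf+\Theta(\nu^G)$.
\item If Assumption~\ref{ass:use} holds and $a^\top v$ is non-Gaussian under $\nu$ for every $a\neq0$, then $\Theta(\nu)<\Theta(\nu^G)$.
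\end{enumerate}
In particular, for $p=1$ and under Assumption~\ref{ass:use}, affine policies are asymptotically optimal if and only if $\nu$ is Gaussian.
\end{theorem}

\section{Conclusions}

We have determined the fast-sampling limit of finite-horizon Wasserstein minimax control under partial observation. Under the stated assumptions, the solution provides $(i)$ a convex formula for the value, $(ii)$ nearly optimal nonlinear observers, $(iii)$ a strict gap between affine and nonlinear policies, and $(iv)$ the threshold $N\asymp h^{-p/2}$ for consistency of the empirical value. The results are asymptotic and give no convergence rate. The critical regime, in which $Nh^{p/2}$ tends to a positive constant, and the infinite-horizon problem are not treated here.

\appendix
\section{Proofs}

Throughout, $c$ denotes a positive constant that may change from line to line. It does not depend on $h$, $b$, or the players' policies.

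\subsection{Proof of Lemma~\ref{lem:convex}}

We first show that small violations of the Riccati inequality can be repaired.

\begin{lemma}\label{lem:repair}
For every $a\ge0$ there is $c_a\ge1$ with the following property. Suppose that $Z\in C^1([0,T];\mathbb{S}^n_+)$, $\chi\in\Psi$, $\tr(Z_0\bar X)\le a$, and $\int\tr\mathcal{R}(Z,\chi)_+\,\dd t<\Delta\le1/c_a$. Then $\|Z_t\|\le c_a$ for all $t$, and $\mathcal{R}(Z+\omega I,\chi)\preceq0$ for a scalar $C^1$ function with $0<\omega\le c_a\Delta$.
\end{lemma}

\begin{proof}
Write $\mathcal{R}=\mathcal{R}(Z,\chi)$. We have $\dot Z\preceq\mathcal{R}_+-\bar A^\top Z-Z\bar A+\lambda C^\top C$. Since $\bar X\succ0$, Gr\"onwall's inequality bounds $\tr Z$ in terms of $a$. Hence there is $c'$, depending only on $a$ and the system, such that
\[
\mathcal{R}(Z+\omega I,\chi)\preceq\mathcal{R}+(\dot\omega+c'\omega)I\quad\text{whenever }0\le\omega\le1.
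\]
Let $-\dot\omega=c'\omega+\tr\mathcal{R}_+$ with $\omega_T=\Delta-\int\tr\mathcal{R}_+\,\dd t$. Then $0<\omega\le e^{c'T}\Delta$, and the claim follows for large enough $c_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $(Z,\chi)$ be feasible and set $\psi:=Z^{-1}\chi$. By the comparison principle for Riccati equations, the solution of \eqref{ricZ} stays between $0$ and $Z$. It therefore exists on $[0,T]$, and $\Theta_\nu(\psi)\le\mathcal{C}(Z,\chi)$.

Conversely, let $\psi$ be centered with $\Theta_\nu(\psi)<\infty$. Apply Lemma~\ref{lem:repair} to the solution $Z$ of \eqref{ricZ} and $\chi=Z\psi$. Since $Z(Z+\omega I)^{-1}Z\preceq Z$, we obtain a feasible point of cost at most $\Theta_\nu(\psi)+O(\Delta)$. Let $\Delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}

\begin{proof}
We write $\psi$ for the centered version of $\psi^h$, so that $\|\psi_t(v)\|+\|\varphi_t(v)\|\le c(1+\|v\|)$. Let $\E_t$ denote expectation given $\mathcal{H}_t$. All $o(1)$ terms are deterministic and uniform in $t$ and $\gamma$.

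\emph{Step 1: a priori bounds.} Fix $\gamma$. Using measurably selected optimal couplings, enlarge the probability space and the filtration so that
\begin{equation}\label{couple}
(w_t,v_t)=(\hat w_t,\hat v_t)+\sqrt h\,\eta_t,\qquad h\,\E_t\|\eta_t\|^2=W_2(\mu_t,\nu_w\otimes\nu_h)^2,
\end{equation}
where $(\hat w_t,\hat v_t)\sim\nu_w\otimes\nu_h$ is independent of $\mathcal{H}_t$. Write $\eta_t=(d_t,d_t')$, $e_t:=x_t-\hat x_t$ and $z_t:=(x_t,e_t)$. Then $\tilde y_t=\hat v_t+\sqrt h(Ce_t+d'_t)$. Since the expected penalty is finite, so is
\[
\mathcal{E}:=\sum_th\,\E\big[\|z_t\|^2+\|\eta_t\|^2\big].
\]
Each increment of $(z,s)$ is the sum of a martingale difference with second moment at most $ch$ and a term bounded by $ch(\|z_t\|+\|\eta_t\|)$. The Doob and Cauchy--Schwarz inequalities give $\E\max_t(\|z_t\|^2+\|s_t\|^2)\le c(1+\mathcal{E})$.

Let $\sigma$ be the first time that $\|s_t\|>b$, and $\tau$ the first time that $\|z_t\|>b^2$. Then,
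\begin{equation}\label{stop}
\mathbb{P}(\sigma\wedge\tau\le T)\le c(1+\mathcal{E})b^{-2},\qquad\mathbb{P}(\tau\le T)\le c(1+\mathcal{E})b^{-4}.
\end{equation}
Let $r_t:=s_t-s_{t\wedge\tau}$. If $r_t\ne0$, then $\|s_\tau\|\le b$, and $\|s_t\|$ exceeds $b$ by at most one increment made at or after $\tau$. Thus,
\[
\|r_t\|^2\le cb^2\one_{\{\tau\le T\}}+c\sum_{t'}h\,\one_{\{\tau\le t'\}}\big(1+\|\hat v_{t'}\|^2+h\|z_{t'}\|^2+h\|\eta_{t'}\|^2\big).
\]
Because $\hat v_{t'}$ is independent of $\{\tau\le t'\}$, it follows that
\begin{equation}\label{rbound}
\E\|r_t\|^2\le c(1+\mathcal{E})(b^{-2}+h).
\end{equation}

\emph{Step 2: linearization.} Let $\iota_t:=\one_{\{t<\sigma\wedge\tau\}}$, $\tilde\psi_t:=\ell_t+\iota_t\varphi_t$ and $\tilde z_t:=(x_t,e_t+r_t)$. The increment of $e+r$ is
\[
h(\bar Ae_t-\Xi Fx_t+\Xi d_t)+\sqrt h\,\Xi\hat w_t-\sqrt h\,\tilde\psi_t(\tilde y_t).
\]
Hence $\tilde z_{t+h}=\tilde z_t+\sqrt h\,m_t+hq_t$, where $m_t:=(\Xi\hat w_t,\Xi\hat w_t-\tilde\psi_t(\hat v_t))$ is conditionally centered and $\|q_t\|\le c(\|z_t\|+\|\eta_t\|)$. Taylor's formula gives
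\[
\E_tq_t=(\mathbf{A}+o(1))z_t+\E_t[\mathbf{B}\eta_t]+\varrho_t,\qquad
\|\varrho_t\|\le\iota_t\,o(1)\big(\|z_t\|^2+\E_t\|\eta_t\|^2\big),
\]
where
\[
\mathbf{A}:=\begin{bmatrix}A+BK&-BK\\-\Xi F&\bar A-LC\end{bmatrix},\qquad
\mathbf{B}:=\begin{bmatrix}\Xi&0\\\Xi&-\nabla\tilde\psi_t(\hat v_t)\end{bmatrix}.
\]
Define also
\[
\mathbf{D}:=\begin{bmatrix}\Xi\Xi^\top&\Xi\Xi^\top\\\Xi\Xi^\top&\Xi\Xi^\top+D\end{bmatrix},\qquad
\mathbf{H}:=\begin{bmatrix}\Omega&\Omega\\\Omega&\Omega+H\end{bmatrix}.
\]
Since $LL^\top\preceq D$, we have $\E_t[\mathbf{B}\mathbf{B}^\top]\preceq\mathbf{D}+o(1)I$ for both values of $\iota_t$.

\emph{Step 3: dissipation.} Let $z^\top\mathbf{Q}z:=x^\top Qx+(x-e)^\top M(x-e)$ be the running cost, and consider
\[
-\dot{\mathbf{P}}=\mathbf{A}^\top\mathbf{P}+\mathbf{P}\mathbf{A}+\mathbf{Q}+\varepsilon I+\frac{\mathbf{P}\mathbf{D}\mathbf{P}}{\lambda-\varepsilon},\qquad\mathbf{P}_T=\mathrm{diag}(Q_f,0).
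\]
Using $PBK=-M$ and $F=\Xi^\top P/\lambda$, one checks that $\mathrm{diag}(P,Z)$ is the solution for $\varepsilon=0$. Therefore a solution exists for small $\varepsilon>0$ and converges uniformly to $\mathrm{diag}(P,Z)$ as $\varepsilon\to0$. Fix such an $\varepsilon$. Completing the square gives
\[
2z_t^\top\mathbf{P}\,\E_t[\mathbf{B}\eta_t]-(\lambda-\varepsilon)\E_t\|\eta_t\|^2\le\frac{z_t^\top\mathbf{P}\,\E_t[\mathbf{B}\mathbf{B}^\top]\,\mathbf{P}z_t}{\lambda-\varepsilon}.
\]
We now expand $\E_t[\tilde z_{t+h}^\top\mathbf{P}_{t+h}\tilde z_{t+h}]$. Put $n_t:=\|z_t\|^2+\E_t\|\eta_t\|^2$. Replacing $\tilde z_t$ by $z_t$ in the terms of order $h$ costs at most $h(\varepsilon n_t/4+c_\varepsilon\|r_t\|^2)$. Since $\|z_t\|\le b^2$ when $\iota_t=1$, the remainder $\varrho_t$ contributes at most $hb^2o(1)n_t$. The terms containing both $m_t$ and $q_t$, or $q_t$ twice, are $O(h^{3/2})(1+n_t)$. Thus, for fixed $b$ and small $h$,
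\begin{align*}
&h\,z_t^\top\mathbf{Q}z_t-\lambda h\,\E_t\|\eta_t\|^2+\E_t[\tilde z_{t+h}^\top\mathbf{P}_{t+h}\tilde z_{t+h}]-\tilde z_t^\top\mathbf{P}_t\tilde z_t\\
&\qquad\le h\Big(\tr(\mathbf{P}\mathbf{H})+c_\varepsilon(1-\iota_t)+c_\varepsilon\|r_t\|^2+o(1)-\frac\varepsilon2n_t\Big).
\end{align*}
Summing over $t$ and using \eqref{stop} and \eqref{rbound}, we obtain
\[
J_h\le\E[z_0^\top\mathbf{P}_0z_0]+\int_0^T\tr(\mathbf{P}\mathbf{H})\,\dd t+o(1)+c_\varepsilon(1+\mathcal{E})(b^{-2}+h)-\frac\varepsilon2\mathcal{E}.
\]
For large $b$ and small $h$, the coefficient of $\mathcal{E}$ is negative, so the terms in $\mathcal{E}$ can be dropped. The resulting bound does not depend on $\gamma$. Let $h\to0$, then $b\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:dual} and Corollary~\ref{cor:shape}}

\begin{lemma}\label{lem:dense}
Compactly supported flux pairs with bounded $g$ are dense, in $L^2(\nu)$, in the space of all flux pairs.
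\end{lemma}

\begin{proof}
It suffices to consider scalar pairs. For a smooth compactly supported cutoff $\phi$, the pair $(\phi g-\nabla\phi\,\beta,\phi\beta)$ satisfies \eqref{flux}. It tends to $(g,\beta)$ as $\phi\uparrow1$ with $\sup\|\nabla\phi\|\to0$. We may therefore replace $\nu$ by its restriction to a cube, extending pairs by zero outside the cube.

The flux pairs form the orthogonal complement of $\{(f,-\nabla f^\top)\}$, where $f$ ranges over test functions. For a bounded function $\phi$, let $(g_\phi,\beta_\phi)$ be the projection of $(\phi,0)$ onto the flux pairs. Then $g_\phi=\phi-\lim f_j$ for any sequence $f_j$ minimizing $\int(|\phi-f|^2+\|\nabla f\|^2)\dd\nu$. This objective does not increase if $f_j$ is composed with a bounded $1$-Lipschitz test function that is the identity on the range of $\phi$. Hence $g_\phi$ is bounded.

Suppose that a flux pair $(g,\beta)$ is orthogonal to all flux pairs with bounded first component. Then $\int g\phi\,\dd\nu=0$ for all bounded $\phi$, so $g=0$. The pair is then orthogonal to itself and vanishes.
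\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Fix a finite $a$ with $0\le a\le\Theta(\nu)$.

\emph{Step 1: exact penalty.} Let $\kappa:=c_a(a+\tr\bar X+T\tr\Omega)$. We claim that
\begin{equation}\label{exact}
\mathcal{C}(Z,\chi)+\kappa\int_0^T\tr\mathcal{R}(Z,\chi)_+\,\dd t\ge a\qquad\forall(Z,\chi)\in\mathcal{K}.
\end{equation}
Otherwise, choose $\Delta>\int\tr\mathcal{R}_+\,\dd t$ with $\mathcal{C}+\kappa\Delta<a$. Then $\Delta\le1/c_a$, and Lemma~\ref{lem:repair} gives a feasible point of cost at most $\mathcal{C}+\kappa\Delta<a$. This contradicts Lemma~\ref{lem:convex}.

\emph{Step 2: minimax.} Extend $\|U\|_X^2$ to $X\succeq0$ as $\sup_G\{2\tr(G^\top U)-\tr(GXG^\top)\}$. This function is jointly convex and lower semicontinuous. Consider square-integrable $X_t$, $U_t$ and $\beta_t(v)$ such that $0\preceq X_t\preceq\kappa I$ and $\mathcal{G}(X,U,\beta)>-\infty$. Define
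\[
\mathcal{L}:=\mathcal{C}(Z,\chi)+\mathcal{G}(X,U,\beta)+\int_0^T\tr\big(X(\dot Z+\bar A^\top Z+Z\bar A)+2Z\Xi U-2\E_\nu[\nabla\chi\,\beta]\big)\dd t.
\]
Completing squares in $U$ and $\beta$ gives
\begin{equation}\label{L1}
\mathcal{L}=\mathcal{C}+\int_0^T\Big(\tr(X\mathcal{R})-\lambda\big\|U-\tfrac1\lambda\Xi^\top ZX\big\|_X^2-\lambda\E_\nu\big\|\beta-CX+\tfrac1\lambda\nabla\chi^\top X\big\|_X^2\Big)\dd t.
\end{equation}
Hence the supremum of $\mathcal{L}$ over $(X,U,\beta)$ is the left-hand side of \eqref{exact}.

The function $\mathcal{L}$ is convex in $(Z,\chi)$. It is concave and weakly upper semicontinuous in $(X,U,\beta)$. Its superlevel sets in these variables are weakly compact, because $\|U\|_X^2\ge\|U\|^2/\kappa$, and likewise for $\beta-CX$. Under these conditions, the lopsided minimax theorem~\cite[Section~6.2]{AE} states that $\max\inf\mathcal{L}=\inf\sup\mathcal{L}$. We thus obtain $(X,U,\beta)$ such that $\mathcal{L}\ge a$ for all $(Z,\chi)\in\mathcal{K}$.

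\emph{Step 3: the constraints.} Taking $Z=I$ and scaling $\chi$ shows that $\chi\mapsto\int\E_\nu\tr(\nabla\chi\,\beta)\,\dd t$ is bounded in the norm of $L^2(\dd t\otimes\nu)$. Since $\Psi$ is dense in this space, the functional equals $\int\E_\nu[\chi^\top g]\,\dd t$ for a unique square-integrable $g$. Consequently, $(g_t,\beta_t)$ is a flux pair for almost every $t$. Let $\mathcal{I}_t$ denote the integrand in \eqref{cov}. With $\psi=Z^{-1}\chi$, we have
\begin{equation}\label{L2}
\mathcal{L}=\mathcal{G}+\Lambda(Z)+\int_0^T\E_\nu[(\psi-g)^\top Z(\psi-g)]\,\dd t,
\end{equation}
where $\Lambda(Z):=\tr(Z_0\bar X)+\int_0^T\tr(\dot ZX+Z\mathcal{I})\,\dd t$. The last term of \eqref{L2} can be made arbitrarily small, so $\mathcal{G}+\Lambda(Z)\ge a$. As $\Lambda$ is linear, scaling $Z$ yields $\mathcal{G}\ge a$ and $\Lambda(Z)\ge0$. By continuity, the latter holds for all $Z\in C^1([0,T];\mathbb{S}^n_+)$.

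Let $S_t:=\bar X+\int_0^t\mathcal{I}\,\dd t'-X_t$. If $Z_T=0$, integration by parts gives $\Lambda(Z)=-\int\tr(\dot ZS)\,\dd t$. Hence $S$ agrees almost everywhere with a bounded, nondecreasing, positive semi-definite function. Take its left-continuous version with $S_0=0$, and modify $X$ accordingly. Then \eqref{cov} holds and $X_t\succeq0$ for all $t$.

\emph{Step 4: regularization.} The zero plan has a uniformly positive definite covariance $X^0$ and a finite payoff $\mathcal{G}^0$. The tuple $(1-\varepsilon)(X,U,g,\beta)+\varepsilon(X^0,0,0,0)$ satisfies \eqref{cov} with $S_t$ replaced by
\[
(1-\varepsilon)S_t+\varepsilon(1-\varepsilon)\int_0^t\E_\nu[gg^\top]\,\dd t'.
\]
Its covariance is uniformly positive definite, and its payoff is at least $(1-\varepsilon)a+\varepsilon\mathcal{G}^0$ by concavity. Keeping the new $S$ fixed, approximate $(U,g,\beta)$ in $L^2$ by functions of the form required in a plan, using Lemma~\ref{lem:dense}. The solutions of \eqref{cov} converge uniformly, so the payoffs converge. Let $\varepsilon\to0$ and $a\uparrow\Theta(\nu)$.
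\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Take $a=\Theta(\nu)$, and let $(X,U,g,\beta)$ be as in Step~3. Let $\psi\in\Psi$ be centered with $\Theta_\nu(\psi)<\infty$, let $Z$ solve \eqref{ricZ}, and set $\chi=Z\psi$. Identities \eqref{L1} and \eqref{L2} remain valid with $\psi^\top Z\psi$ in place of $\chi^\top Z^{-1}\chi$. Since $\mathcal{R}=0$, $\mathcal{G}\ge a$ and $\Lambda(Z)\ge0$, they give
\begin{equation}\label{gap}
\Theta_\nu(\psi)-\Theta(\nu)\ge\int_0^T\E_\nu\Big[\|Z^{1/2}(\psi-g)\|^2+\frac\lambda\kappa\big\|\beta-CX+\tfrac1\lambda\nabla\psi^\top ZX\big\|^2\Big]\dd t.
\end{equation}
This inequality extends to $\bar\Psi$ by continuity. For a minimizer with $Z\succ0$, it yields $g=\psi$ and $\beta=CX-\nabla\psi^\top ZX/\lambda$. Substitution in \eqref{flux} gives \eqref{EL}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

We use the following fact~\cite[Theorem~8.3.1]{AGS}. If a weakly continuous curve $(\mu_r)_{r\in[0,1]}$ in $\mathcal{P}_2$ satisfies $\frac{\dd}{\dd r}\int f\,\dd\mu_r=\int\nabla f\,\mathsf{v}_r\,\dd\mu_r$ for all test functions $f$, then $W_2(\mu_0,\mu_1)\le\int_0^1\|\mathsf{v}_r\|_{L^2(\mu_r)}\dd r$.

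\begin{lemma}\label{lem:transport}
Let $(g,\beta)$ be a scalar flux pair for $\nu$ with $|g|\le\varepsilon<1$, and let $a\in\R^p$. Then,
\[
W_2\big((1+g)\nu,\ \nu(\cdot-a)\big)\le(1-\varepsilon)^{-1/2}\big(\|\beta-a\|_{L^2(\nu)}+\varepsilon\|a\|\big).
\]
\end{lemma}

\begin{proof}
Taking $f=1$ in \eqref{flux} gives $\E_\nu g=0$. Let $\mu_r$ be the translate of $(1+rg)\nu$ by $(1-r)a$. By \eqref{flux}, its velocity at $v+(1-r)a$ is $\beta(v)/(1+rg(v))-a$. The squared norm of this velocity is $\E_\nu[\|\beta-a-rga\|^2/(1+rg)]$.
\end{proof}

The next lemma combines Peyre's comparison inequality~\cite{Peyre} with moment matching, as in~\cite{CNW}. Write $\bar\zeta:=\zeta\one_{\{\|\zeta\|\le h^{-1/4}\}}$.

\begin{lemma}\label{lem:gauss}
The following estimates hold uniformly for $X$ in a compact subset of $\mathbb{S}^n_{++}$.
\begin{enumerate}[(a)]
\item For $g$ in a bounded subset of $\R^n$, the distribution with density $1+\sqrt h\,g^\top X^{-1}\bar\zeta$ relative to $\N(0,X)$ is within $O(h^{3/2})$ of $\N(\sqrt h\,g,X-hgg^\top)$ in $W_2$.
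\item If $\xi$ is centered, $\|\xi\|\le\varepsilon$, and $\zeta\sim\N(0,X)$ is independent of $\xi$, then the distribution of $\zeta+\xi$ is within $O(\varepsilon^3)$ of $\N(0,X+\Cov\xi)$ in $W_2$ as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a linear change of variables, take $X=I$, and let $\N:=\N(0,I)$. Let $f_0\ge1/2$ and $f_1$ be probability densities in $L^2(\N)$. The Gaussian Poincar\'e inequality and the Riesz theorem provide a scalar flux pair $(f_1-f_0,\beta)$ for $\N$ with $\|\beta\|_{L^2(\N)}\le\|f_1-f_0\|_{L^2(\N)}$. Since $(1-r)f_0+rf_1\ge(1-r)/2$, linear interpolation gives
\[
W_2(f_0\N,f_1\N)\le2\sqrt2\,\|f_1-f_0\|_{L^2(\N)}.
\]
In both (a) and (b), the first distribution eventually has density at least $1/2$. In (b), this follows by applying Jensen's inequality to the density $\E\exp(\xi^\top z-\|\xi\|^2/2)$.

To compute the $L^2$ distance, let $\hat f(a):=\int e^{a^\top z-a^\top a/2}f(z)\,\N(\dd z)$ for $a\in\mathbb{C}^n$. The Hermite expansion gives $\|f\|_{L^2(\N)}^2=\pi^{-n}\int_{\mathbb{C}^n}|\hat f(a)|^2e^{-\|a\|^2}\dd a$. In (a), removing the truncation changes the density by $O(h^{3/2})$ in $L^2(\N)$. The two transforms are then $1+\sqrt h\,a^\top g$ and $\exp(\sqrt h\,a^\top g-h(a^\top g)^2/2)$. In (b), they are $\E e^{a^\top\xi}$ and $\exp(a^\top(\Cov\xi)a/2)$. In each case they agree to second order at zero. Their difference is at most $c\varepsilon^3\|a\|^3e^{c\varepsilon^2\|a\|^2}$, with $\varepsilon=\sqrt h$ in (a). Integration completes the proof.
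\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
\emph{Step 1: discretization of the plan.} The pair $(g^h,\beta^h):=(g,\beta)/\rho_h$, extended by zero outside $\mathcal{Q}$, is a flux pair for $\tilde\nu_h$, and $g^h$ is uniformly bounded. By dominated convergence, its first and second moments under $\tilde\nu_h$ converge to those of $(g,\beta)$ under $\nu$, uniformly in $t$. Let $G_t:=\E_{\tilde\nu_h}[g_t^h(g_t^h)^\top]$.

For $\hat w\sim\nu_w$, let $\check w$ be the centered version of $\hat w\one_{\{\|\hat w\|\le h^{-1/10}\}}$. Then $\E\|\hat w-\check w\|^2\to0$. Define $X_0^h:=\bar X$ and
\begin{align*}
Y_t&:=I+h\big(\bar A_t+\Xi U_t(X_t^h)^{-1}\big),\\
X^h_{t+h}&:=Y_t(X_t^h-hG_t)Y_t^\top+h\Cov(\Xi\check w)-(S_{t+h}-S_t).
\end{align*}
While $X^h$ remains in a compact subset of $\mathbb{S}^n_{++}$, this is the Euler scheme for \eqref{cov} up to $o(h)$ per step. The function $X$ has bounded variation and is uniformly positive definite. Gr\"onwall's inequality therefore gives $\max_t\|X^h_t-X_t\|\to0$. In Steps 2 and 3 we omit the superscript $h$.

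\emph{Step 2: the opponent.} We construct $\sigma$-fields $\mathcal{Y}_t\subset\mathcal{H}_t$ and a decomposition $x_t=\hat x_t+\zeta_t+r_t$, known to the opponent, with two properties:
\begin{itemize}
\item $\hat x_t$ and $y_0,\ldots,y_{t-h}$ are $\mathcal{Y}_t$-measurable;
\item $\zeta_t\sim\N(0,X_t)$ is independent of $\mathcal{Y}_t$.
\end{itemize}
Start with the trivial $\sigma$-field, $\hat x_0=\bar x$ and $r_0=0$. Given $\mathcal{H}_t$, the opponent independently draws
\[
\hat w_t\sim\nu_w,\qquad\tilde y_t\sim\big(1+\sqrt h\,g_t(v)^\top X_t^{-1}\bar\zeta_t\big)\,\tilde\nu_h(\dd v),
\]
and sets
\[
w_t=\hat w_t+\sqrt h\,d_t,\qquad d_t:=F_tx_t+U_tX_t^{-1}\zeta_t,\qquad v_t=\tilde y_t-\sqrt h\,C(\zeta_t+r_t).
\]
Then $y_t=\tilde y_t+\sqrt h\,C\hat x_t$. Given $\mathcal{Y}_t$, the innovation $\tilde y_t$ has distribution exactly $\tilde\nu_h$, a feature reminiscent of the informed trader in~\cite{Kyle}. The opponent updates $\zeta_t$ in three operations, using fresh private randomness in each.

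First, write $g=g_t(\tilde y_t)$. Given $(\mathcal{Y}_t,\tilde y_t)$, the vector $\zeta_t$ has the first distribution in Lemma~\ref{lem:gauss}(a). Couple it to a vector $\zeta'$ with conditional distribution $\N(\sqrt h\,g,X_t-hgg^\top)$, at $L^2$ distance $O(h^{3/2})$. Then
\[
\zeta'':=(X_t-hG_t)^{1/2}(X_t-hgg^\top)^{-1/2}(\zeta'-\sqrt h\,g)
\]
has distribution $\N(0,X_t-hG_t)$ and is independent of $(\mathcal{Y}_t,\tilde y_t)$. Expanding the square roots gives
\begin{equation}\label{expand}
\zeta''=\zeta_t-\sqrt h\,g+h\,\mathcal{A}_t(gg^\top-G_t)\zeta_t+O(h^{3/2})\quad\text{in }L^2,
\end{equation}
where $\mathcal{A}_t$ is a deterministic, uniformly bounded linear map on matrices. The conditional mean of the third term given $\mathcal{H}_t$ is $O(h^{3/2})$ in $L^2$.

Second, apply Lemma~\ref{lem:gauss}(b) with $\varepsilon=ch^{2/5}$. It couples $Y_t\zeta''+\sqrt h\,\Xi\check w_t$ to a vector $\zeta'''\sim\N(0,X_{t+h}+S_{t+h}-S_t)$ at $L^2$ distance $O(h^{6/5})$. This vector is again independent of $(\mathcal{Y}_t,\tilde y_t)$.

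Third, split $\zeta'''=\zeta_{t+h}+\xi_t$ into independent centered Gaussian vectors with covariances $X_{t+h}$ and $S_{t+h}-S_t$. Let $\mathcal{Y}_{t+h}$ be generated by $\mathcal{Y}_t$, $\tilde y_t$ and $\xi_t$, and set
\[
\hat x_{t+h}:=\hat x_t+h(\bar A_t\hat x_t+Bu_t)+\sqrt h\,g+\xi_t.
\]
Both required properties now hold at time $t+h$.

\emph{Step 3: the residual and the penalty.} Subtracting the updates from \eqref{sys} and using \eqref{expand}, we find
\[
r_{t+h}=(I+h\bar A_t)r_t+\sqrt h\,\Xi(\hat w_t-\check w_t)-h\,\mathcal{A}_t(gg^\top-G_t)\zeta_t+O(h^{6/5})\quad\text{in }L^2.
\]
The forcing is a martingale difference with second moment $o(h)$, plus a term of $L^2$ norm $o(h)$. It does not depend on the controller. Hence $\max_t\E\|r_t\|^2\to0$, uniformly in $\pi$.

The distribution $\mu_t$ is the product of a translate of $\nu_w$ and the conditional distribution $\mu_t^v$ of $v_t$. Therefore $W_2(\mu_t,\nu_w\otimes\nu_h)^2\le h\|d_t\|^2+W_2(\mu^v_t,\nu_h)^2$. Lemma~\ref{lem:transport}, with $\varepsilon=ch^{1/4}$, gives
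\[
W_2(\mu_t^v,\tilde\nu_h)\le(1+o(1))\sqrt h\,\big\|\beta_tX_t^{-1}\bar\zeta_t-C(\zeta_t+r_t)\big\|_{L^2(\tilde\nu_h)}+o(\sqrt h)\|\zeta_t+r_t\|.
\]
By the triangle inequality and Step~1, we obtain, in terms of the original plan,
\begin{equation}\label{pen}
\E\,W_2(\mu^v_t,\nu_h)^2\le h\,\E_\nu\|\beta_t-CX_t\|_{X_t}^2+o(h).
\end{equation}

\emph{Step 4: the cost.} Fix $\pi$. If some $u_t$ is not square integrable, the opponent uses the nominal distribution from the first such stage onward. Its expected penalty is then finite and the cost is infinite. We may thus assume that $\Delta:=\sum_th\,\E\|R^{1/2}(u_t-K_tx_t)\|^2$ is finite.

Gr\"onwall's inequality gives $\sum_th\,\E[\|x_t\|^2+\|u_t\|^2+\|d_t\|^2]\le c(1+\Delta)$. The Riccati equation for $P$ gives the identity
\begin{align*}
&x^\top\dot Px+2x^\top P(Ax+Bu+\Xi d)+x^\top Qx+u^\top Ru-\lambda\|d\|^2\\
&\qquad=\|R^{1/2}(u-Kx)\|^2-\lambda\|d-Fx\|^2.
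\end{align*}
Summing the increments of $\E[x_t^\top P_tx_t]$ and using \eqref{pen}, we obtain
\[
J_h\ge\Vsf+\Delta-\lambda\int_0^T\big(\|U\|_X^2+\E_\nu\|\beta-CX\|_X^2\big)\dd t-o(1)(1+\Delta).
\]
Finally, $u_t-K_t\hat x_t$ is $\mathcal{Y}_t$-measurable and hence independent of $\zeta_t$. Therefore,
\[
\|R^{1/2}(u_t-K_tx_t)\|_{L^2}\ge\big(\tr(M_tX_t^h)\big)^{1/2}-c\|r_t\|_{L^2},
\]
which yields $\Delta\ge\int_0^T\tr(MX)\,\dd t-o(1)$. All error terms are uniform in $\pi$, so the result follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}

\begin{proof}
Let $\psi$ have moments $(L,D,H)$ under $\nu$. Since $D\succeq LL^\top$, replacing $\psi$ by $L_tv$ can only decrease the solution of \eqref{ricZ}. For a linear injection, this solution does not depend on $\nu$. The finiteness claim follows. Since every injection has zero covariance under $\delta_0$, we also obtain
\begin{equation}\label{order}
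\Theta_\nu(\psi)\ge\Theta(\delta_0)+\int_0^T\tr(ZH)\,\dd t
\end{equation}
whenever $\Theta_\nu(\psi)<\infty$. Under $\nu^G$, Gaussian integration by parts shows that $\psi_t(v)-\E_{\nu^G}[\nabla\psi_t]v$ is uncorrelated with $v$. Linearization then decreases $H$ as well. Hence $\Theta(\nu^G)$ is an infimum over linear injections, on which $\Theta_{\nu^G}$ and $\Theta_\nu$ agree.
\end{proof}

The following observation is used for both strict inequalities.

\begin{lemma}\label{lem:blind}
Let $\psi^j\in\Psi$ have bounded costs $\Theta_\nu(\psi^j)$, with corresponding matrices $L^j$ and $Z^j$. If $(Z^j)^{1/2}L^j\to0$ in $L^2[0,T]$, then $\Theta_0\le\liminf_j\Theta_\nu(\psi^j)$.
\end{lemma}

\begin{proof}
The matrices $Z^j$ are uniformly bounded by Lemma~\ref{lem:repair}. Equation \eqref{ricZ} gives $\mathcal{R}(Z^j,0)\preceq Z^jL^jC+(Z^jL^jC)^\top$, so $\int\tr\mathcal{R}(Z^j,0)_+\,\dd t\to0$. Lemma~\ref{lem:repair} with $\chi=0$ gives $\mathcal{R}(Z^j+\omega^jI,0)\preceq0$, where $\omega^j\to0$ uniformly. The comparison principle yields $\Theta_0\le\Theta_\nu(\psi^j)+o(1)$.
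\end{proof}

\subsection{Proof of Theorem~\ref{thm:emp}}

\begin{proof}
For (a) and (b), it suffices to verify the hypotheses of Propositions~\ref{prop:up} and~\ref{prop:low} in probability. They then hold with deterministic bounds and rates on events of probability arbitrarily close to one. The propositions apply to every deterministic selection of samples from these events, so their conclusions hold uniformly on the events.

\emph{(a)} Every plan for $\delta_0$ has $g=0$ and $\beta=0$. Proposition~\ref{prop:low} with $\mathcal{Q}=\emptyset$ and $\tilde\nu_h=\nu_N$, together with Proposition~\ref{prop:dual}, gives the lower bound.

For the upper bound, choose $r=r(h)$ with $\sqrt h/r\to0$ and $Nr^p\to0$. Call a sample \emph{isolated} if no other sample lies within distance $2r$ of it. A given sample fails to be isolated with probability at most
\[
\int\min\big\{1,\ N\nu(\{v':\|v'-v\|\le2r\})\big\}\,\nu(\dd v).
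\]
This tends to zero by Lebesgue differentiation and dominated convergence. Thus the fraction $q$ of isolated samples tends to one in probability.

Let $\phi$ be smooth and supported in the unit ball, with $\phi(0)=1$. For a continuous gain $L_t$, define
\[
\psi^h_t(v):=L_t\sum_{i\text{ isolated}}(v-\hat v^{(i)})\,\phi\big((v-\hat v^{(i)})/r\big).
\]
The summands have disjoint supports, so $\|\nabla\psi^h\|\le c$ and $\|\nabla^2\psi^h\|\le c/r$. The function $\psi_t^h$ vanishes at every sample. Its Jacobian is $L_t$ at isolated samples and zero at the others. Its moments under $\nu_N$ are therefore $(qL,qLL^\top,0)$, which converge to the moments of $L_tv$ under $\delta_0$. The second moment of $\nu_N$ is bounded in probability. Apply Proposition~\ref{prop:up} and take the infimum over $L$.

\emph{(b)} The upper bound follows from Proposition~\ref{prop:up}, with a fixed $\psi$, and the law of large numbers.

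For the lower bound, fix a plan for $\nu$ and a half-open cube $\mathcal{Q}$ containing its support. Choose the side length $\sigma=\sigma(h)$ of a generation of dyadic subcubes so that $\sigma^2=o(h)$ and $N\sigma^p\to\infty$. Call a dyadic subcube $\mathcal{Q}'$ \emph{light} if $\nu_N(\mathcal{Q}')<\nu(\mathcal{Q}')/2$. If its side length is $l$, Chernoff's inequality and the lower bound on the density show that it is light with probability at most $e^{-cNl^p}$. In particular, we may work on the event that $\mathcal{Q}$ is not light.

Starting from $\mathcal{Q}$, subdivide each cube as long as its side exceeds $\sigma$ and none of its children is light. On each final cube $\mathcal{Q}'$, let $\rho_h:=\nu_N(\mathcal{Q}')/\nu(\mathcal{Q}')\ge1/2$. Let $\tilde\nu_h$ equal $\rho_h\nu$ on $\mathcal{Q}$ and $\nu_N$ outside $\mathcal{Q}$.

The integral $\int_{\mathcal{Q}}|\rho_h-1|\,\dd\nu$ is at most the sum of $|\nu_N(\mathcal{Q}')-\nu(\mathcal{Q}')|$ over all dyadic subcubes of side $\sigma$. By the Cauchy--Schwarz inequality, this sum has expectation $O((N\sigma^p)^{-1/2})$.

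To bound the Wasserstein distance, transport mass within each final cube. A final cube of side $l>\sigma$ has a light child. Moreover, $\E[\nu_N(\mathcal{Q}')^2]\le2\nu(\mathcal{Q}')^2$ for small $h$, since $N\nu(\mathcal{Q}')\ge1$. Another use of the Cauchy--Schwarz inequality gives
\[
\E\big[W_2(\nu_N,\tilde\nu_h)^2\one_{\{\mathcal{Q}\text{ not light}\}}\big]\le p\sigma^2+c\sum_{l=2\sigma,4\sigma,\ldots}l^2e^{-Nl^p/c}=O(\sigma^2)=o(h).
\]
Propositions~\ref{prop:low} and~\ref{prop:dual} now give the lower bound.

\emph{(c)} Both values are finite by Assumption~\ref{ass:use} and Lemma~\ref{lem:order}. Suppose that they are equal, and let $\psi^j$ be a centered minimizing sequence for $\Theta_\nu$. By \eqref{order}, $\int\tr(Z^jH^j)\,\dd t\to0$. Since $L^j=\E_\nu[\psi^j\varsigma^\top]$, we have
\[
\|(Z^j)^{1/2}L^j\|^2\le\tr(Z^jH^j)\,\E_\nu\|\varsigma\|^2.
\]
Lemma~\ref{lem:blind} gives $\Theta_0\le\Theta(\nu)\le\Theta(\nu^G)$, which contradicts Assumption~\ref{ass:use}.
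\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

\begin{proof}
\emph{(a)} The policy \eqref{policy} is affine when $\psi$ is linear. The upper bound thus follows from Proposition~\ref{prop:up} and Lemma~\ref{lem:order}.

For the lower bound, fix an affine policy $\pi$ and an opponent for the nominal distribution $\nu_w\otimes\nu^G$, represented as in \eqref{couple}. Decompose $\eta_t$ into a residual $\eta_t^\perp$ and its $L^2$ projection onto the affine functions of $x_0$ and the nominal draws up to time $t$. The residual is centered and uncorrelated with $x_0$ and with all nominal draws, since later draws are independent of it.

Now replace the nominal draws by independent draws from $\nu_w\otimes\nu$, keep the affine functions, and replace the process $\eta^\perp$ by an independent private copy. This defines an opponent for $\nu_w\otimes\nu$ with the same joint first and second moments. The quadratic cost is unchanged because $\pi$ is affine. The penalty does not increase, because the new variables provide couplings with the same expected cost. Hence $V_h^{\mathrm{aff}}(\nu)\ge V_h(\nu^G)$, and Theorem~\ref{thm:main} applies.

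\emph{(b)} By translation, assume that $\nu$ is centered. Its covariance $\Sigma_v$ is nonsingular by hypothesis. Suppose that $\Theta(\nu)=\Theta(\nu^G)$. By Lemma~\ref{lem:order}, there is a minimizing sequence $\psi^j_t(v)=L^j_tv$ for $\Theta_\nu$. Inequality \eqref{gap} shows that $\beta$ is an $L^2$ limit of functions that do not depend on $v$. Hence $\beta_t$ is constant in $v$ for almost every $t$. The same inequality gives
\begin{equation}\label{linlim}
(Z^j)^{1/2}(L^jv-g)\to0\quad\text{in }L^2(\dd t\otimes\nu).
\end{equation}

Let $\mathcal{S}$ be the space of first components of scalar flux pairs whose second component is constant. Its dimension is at most $p$, since the second component determines the first. It contains the components of $g_t$ for almost every $t$.

We claim that $\mathcal{S}$ contains no nonzero linear function. Suppose that $(a^\top v,a')$ is a scalar flux pair with $a'$ constant. Testing \eqref{flux} with linear functions gives $a'=\Sigma_va$. Testing it with $\cos(\theta a^\top v)$ and $\sin(\theta a^\top v)$ shows that the characteristic function $\phi$ of $a^\top v$ satisfies $\phi'(\theta)=-\theta(a^\top\Sigma_va)\phi(\theta)$. Thus $a^\top v$ is Gaussian, and $a=0$.

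Since $\mathcal{S}$ is finite-dimensional, the $L^2(\nu)$ distance from $a^\top v$ to $\mathcal{S}$ is at least $c\|a\|$ for all $a$. Applying this to each row in \eqref{linlim} gives $(Z^j)^{1/2}L^j\to0$ in $L^2[0,T]$. Lemma~\ref{lem:blind} yields $\Theta_0\le\Theta(\nu^G)$, which contradicts Assumption~\ref{ass:use}.
\end{proof}

\end{document}
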